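\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}

\newtheorem{Th}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Claim}{Claim}
\theoremstyle{definition}
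\newtheorem{rmk}{Remark}

\title[Individual eigenvectors inside and beyond the band]{Individual eigenvectors of a matrix under random perturbation, inside and beyond the band}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We perturb a bounded $n\times n$ diagonal matrix, with non-atomic limiting spectrum, by $\eps$ times a real symmetric random matrix. The entries are independent and centered, with six moments and an almost everywhere continuous variance profile, which may vanish. For $\eps\ll(\log n)^{-1/2}$, at any energy that the profile couples to the spectrum, we find the joint law of the coordinates of individual eigenvectors at macroscopic spectral distance from that energy. Coordinates that the profile reaches in $d\ge2$ steps, multiplied by $\sqrt n\,\eps^{-d}$, are asymptotically independent Gaussian variables with explicit variances. For $d=1$ they behave as linear forms in an independent copy of the noise. We then follow one eigenvector of Wigner's bordered matrices (band width $W$, sub-Gaussian entries, polynomial size, polynomially small coupling) far outside the band. Its squared tail is the product of a deterministic profile with Wigner's superexponential decay, of squared Gaussian variables, and of a geometric Brownian motion which becomes visible at distance $W^2$.
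\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the shape of a single eigenvector of a large matrix after a small random perturbation. We consider
\[
H=D+\eps X,\qquad D=\diag(\lam_1,\dots,\lam_n),\qquad X=\frac1{\sqrt n}[x_{ik}]_{1\le i,k\le n},
\]
where the $x_{ik}$ are real, centered, independent up to symmetry, and have variances $\tau(\lam_i,\lam_k)$. We denote by $\mu_1\le\dots\le\mu_n$ the eigenvalues of $H$ and by $u_1,\dots,u_n$ its eigenvectors.

For $\eps\ll n^{-1/2}$, Benaych-Georges, Enriquez and Micha\"{\i}l \cite{BEM} proved that $u_j(i)^2$ behaves like $\eps^2n^{-1}\tau(\lam_i,\lam_j)(\lam_i-\lam_j)^{-2}$ once it is averaged over more than $n^{15/16}$ labels $j$. Their work leaves three questions open. What happens to one eigenvector? How are different coordinates and different eigenvectors correlated? And what does an eigenvector look like outside the band when $X$ is a band matrix, where the first order formula gives zero?

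Our main result, Theorem \ref{th1}, answers these questions for $\eps\ll(\log n)^{-1/2}$ and for coordinates $i$ such that $\lam_i$ stays away from $\lam_j$. The profile divides the spectrum into layers, according to the number $d$ of steps needed to reach $\lam_i$ from $\lam_j$. In the layers $d\ge2$, the variables $\sqrt n\,\eps^{-d}u_j(i)$ are asymptotically independent and Gaussian, whatever the law of the entries and however small $\eps$ is. In the first layer, $u_j(i)$ is distributed as if the $i$-th row of $X$ were independent of $u_j$ in the eigenvalue equation. Nothing is assumed on the local spacings of $D$, and $\tau$ may vanish on the diagonal.

We then let the number of layers grow, in the model of bordered matrices introduced by Wigner \cite{W1,W2}: the diagonal is an arithmetic progression and $X$ has band width $W$. For a polynomially small coupling, Theorem \ref{th2} gives the limit law of the coordinates of one eigenvector at any distance larger than $W\log^{12}W$ from its center, in a matrix of polynomial size. These coordinates are superexponentially small, but we determine their scale up to a factor $1+o(1)$. A transition occurs at distance $W^2$. Before it, the eigenvector follows a deterministic profile. At that scale the profile is multiplied by a geometric Brownian motion, and beyond it the eigenvector is negligible with respect to the profile.

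Several earlier works treat a constant variance profile. Following predictions of \cite{ABB}, Benigni \cite{Ben} proved that the bulk eigenvectors are Gaussian when $X$ is a Wigner matrix with all moments, $D$ has a regular density below the scale $\eps^2$, and $n^{-1/2+c}\le\eps\le n^{-c}$. His proof uses the eigenvector moment flow \cite{BY}; see also \cite{MY,SW}. It covers the coordinates with $\lam_i-\lam_j\to0$, which we do not consider. Cipolloni, Erd\H{o}s and Henheik \cite{CEH} recently obtained upper bounds on coordinates, and eigenstate thermalization, for arbitrary $D$ and Wigner noise. In these models there is only one layer. For bordered matrices, the tail of the averaged strength function was computed in \cite{W1,W2} and revisited in \cite{FGGK,FCIC}. We know of no earlier limit theorem for the tail of an individual eigenvector. Brownian envelopes were found by Rifkind and Vir\'ag \cite{RV} for critical one-dimensional Schr\"odinger operators, and log-normal limits by Hanin and Nica \cite{HN} for long products of large matrices. The mechanism in Theorem \ref{th2} is close to the second one.

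Our proofs use neither a local law nor Dyson Brownian motion. The difficulty is that $\eps X$ can mix many unperturbed eigenvectors, so that $u_j$ has no perturbative expansion. However, one distant row of $X$ moves the eigenvalues near $\mu_j$ by only $\eps^2/n$. We show that the distant rows together push these eigenvalues much further apart than that. Hence no single distant row has an influence on $u_j$.

Section \ref{sec2} contains Theorem \ref{th1} and its complements, and Section \ref{sec3} contains Theorem \ref{th2}. They are proved in Sections \ref{sec4} and \ref{sec5} respectively. Two auxiliary results are proved in the Appendix.

\medskip
\noindent{\bf Notations.} We write $a\ll b$ if $a/b\to0$, and $a\asymp b$ if $c\le a/b\le C$. The positive constants $c,C$ may change from line to line. ``W.h.p.'' means with probability tending to one, and $o_P$, $O_P$ have their usual meaning. For a set $A$ of indices, $\one_A$ is the coordinate projection and $u_A=\one_Au$. A set $F\subset\R$ is identified with $\{i:\lam_i\in F\}$. Eigenvectors are normalized and carry independent uniform signs.

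\section{Main result}\label{sec2}

We work under the following hypotheses.
\begin{enumerate}
\item[(a)] The $x_{ik}=x_{ki}$ are real, centered and independent for $i\le k$, and $\E x_{ik}^6$ is bounded uniformly in $n,i,k$.
\item[(b)] The numbers $\lam_1\le\dots\le\lam_n$ lie in a fixed compact set $\cS$, and their empirical distribution converges to a measure $\nu$ without atoms.
\item[(c)] For $i\ne k$, $\E x_{ik}^2=\tau(\lam_i,\lam_k)$, where $\tau$ is a bounded symmetric function on $\cS^2$. For every $s\in\cS$, it is continuous at $(s,t)$ for $\nu$-almost every $t$.
\item[(d)] The energy $E\in\cS$ is fixed and satisfies $\int\tau(E,t)\,\nu(\ud t)>0$.
\end{enumerate}

\begin{rmk}
There is no rate of convergence in (b), so $D$ may have eigenvalues of any multiplicity $o(n)$. In contrast with \cite{BEM}, our entries are real and their variances are exactly given by $\tau$. Exact zeros are what defines the layers below.
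\end{rmk}

For a compact set $F\subset\cS$, let $\cN(F)$ be the union of $F$ and of the points $t$ such that $(s,t)$ is in the closed support of $\tau$ for some $s\in F$. This set is compact. Put $\cS_0=\{E\}$ and $\cS_d=\cN(\cS_{d-1})$. The $d$-th layer is $\cS_d\setminus\cS_{d-1}$. We define $V_d$ on $\cS\setminus\cS_{d-1}$ by
\[
V_1(t)=\frac{\tau(E,t)}{(t-E)^2},\qquad V_d(t)=\frac1{(t-E)^2}\int\tau(t,s)V_{d-1}(s)\,\nu(\ud s).
\]
If $F$ avoids $\cS_{d-1}$, then $\cN(F)$ avoids $\cS_{d-2}$. Hence $V_d$ is well defined and locally bounded. It vanishes outside $\cS_d$.

\begin{Th}\label{th1}
Assume (a)--(d) and $0<\eps\ll(\log n)^{-1/2}$. Fix $d,p,q\ge1$. Let $j_1,\dots,j_p$ be distinct labels with $\lam_{j_a}\to E$, and let $i_1,\dots,i_q$ be distinct indices with $\lam_{i_b}\to t_b\notin\cS_{d-1}$. Set
\[
Y_{ab}=\sqrt n\,\eps^{-d}\,u_{j_a}(i_b).
\]
\begin{enumerate}
\item[(i)] If $d\ge2$, the $Y_{ab}$ converge jointly in law to independent centered Gaussian variables with variances $V_d(t_b)$.
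\item[(ii)] If $d=1$, let $(\tilde x_{ik})$ be an independent copy of $(x_{ik})$. The bounded Lipschitz distance between the laws of the arrays
\[
(Y_{ab})_{a,b}\qquad\text{and}\qquad\Big(\frac1{E-t_b}\sum_k\tilde x_{i_bk}\,u_{j_a}(k)\Big)_{a,b}
\]
tends to zero. Suppose moreover that $\tau$ is continuous at each $(E,t_b)$, and that either the entries are Gaussian or $\max_a\|u_{j_a}\|_\infty=o_P(1)$. Then the conclusion of (i) holds.
\end{enumerate}
\end{Th}

\begin{rmk}[Windows]
Apply (i) with $p=2$ and use Chebyshev's inequality. The empirical distribution of $\sqrt n\eps^{-d}u_j(i)$, over any set of labels with $\lam_j\to E$ uniformly, then converges to the Gaussian law as soon as the size of the set tends to infinity.
\end{rmk}

The proof rests on two facts of independent interest. The first one holds simultaneously for all eigenvectors near $E$ and for their linear combinations.

\begin{propo}\label{mass}
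Assume (a)--(c), $\eps\to0$ and $\delta_n\to0$. Let $\Pi$ be the spectral projection of $H$ on $[E-\delta_n,E+\delta_n]$. Let $d\ge1$, let $F\subset\cS\setminus\cS_{d-1}$ be compact, and let $(b_i)_{i\in F}$ be bounded deterministic weights. Then
\[
\sup_{u=\Pi u,\ |u|=1}\Big|\eps^{-2d}\sum_{i\in F}b_iu(i)^2-\frac1n\sum_{i\in F}b_iV_d(\lam_i)\Big|=o_P(1).
\]
\end{propo}

\begin{propo}\label{gapprop}
Assume (a)--(d), $0<\eps\ll(\log n)^{-1/2}$ and $\lam_j\to E$. Then $n\eps^{-2}\min_{l\ne j}|\mu_l-\mu_j|\to\infty$ in probability.
\end{propo}

The first layer is not always Gaussian. If $\lam_i=i/n$ and $\eps\ll1/n$, then $u_j$ is close to a basis vector, and (ii) returns the law of $\pm x_{ij}/(E-t)$. A similar lack of universality is known for outliers \cite{CD}. The next statement shows that when $\tau$ is positive near the diagonal and $\eps\sqrt n\to\infty$, at any speed, the delocalization condition in (ii) holds for all labels outside a deterministic set of size $o(n)$.

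\begin{propo}\label{deloc}
Assume (a)--(c), $n^{-1/2}\ll\eps\ll1$, and $\tau(s,t)\ge c$ for $|s-t|\le c$. Then $\frac1n\sum_j\E\|u_j\|_\infty^4\to0$.
\end{propo}

\section{Consequence for band perturbations}\label{sec3}

Take first the example simulated in \cite[Figure 2]{BEM}, where $\lam_i=i/n$ and $\tau(s,t)=\one_{|s-t|\le\ell}$. By Theorem \ref{th1}, the coordinates with $(d-1)\ell<|t-E|<d\ell$ have order $\eps^dn^{-1/2}$, and they are Gaussian for $d\ge2$. Just outside the band, the variance is
\[
V_2(t)=\frac1{(t-E)^2}\Big(\frac1{|t-E|-\ell}-\frac1\ell\Big).
\]

We now take the band as unit of length and let the matrix be much longer. Fix $c_0>0$ and let $W\to\infty$. The matrix $H=D+\eps X$ is indexed by $\{-N',\dots,N\}$, with
\[
\lam_i=i/W,\qquad X_{ik}=W^{-1/2}x_{ik}\one_{0<|i-k|\le W}.
\]
We assume the following.
\begin{enumerate}
\item[(e)] The $x_{ik}=x_{ki}$ are real, independent for $i<k$, centered, of variance one and uniformly sub-Gaussian.
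\item[(f)] $W^{-1/c_0}\le\eps\le W^{-c_0}$ and $W^2\ll N,N'\le W^{1/c_0}$.
\end{enumerate}
Wigner's model is the case of random signs. We label the eigenvalues increasingly by $\{-N',\dots,N\}$ and call $u$ the eigenvector with label $0$. Up to a translation, this is any eigenvector whose label is at distance $\gg W^2$ from both ends.

Write $k\to l$ if $W/2<l-k\le W$. Define the profile $\cV$ by $\cV(l)=0$ for $l<0$, $\cV(0)=1$ and
\[
\cV(l)=a_l\sum_{k\to l}\cV(k)\quad(l\ge1),\qquad\text{where } a_l=\frac{\eps^2}{W\lam_l^2}.
\]
Let $B$ be a standard Brownian motion, and put $Z_s=\exp(\sqrt2B_s-s)$ and $Z_\infty=0$.

\begin{Th}\label{th2}
Assume (e) and (f). Let $i_1,\dots,i_p$ be distinct integers in $[W\log^{12}W,N]$ such that $i_a/W^2\to s_a\in[0,\infty]$. Then, in law,
\begin{equation}\label{limit2}
\Big(\frac{u(i_a)}{\sqrt{\cV(i_a)}},\ \frac1W\sum_{i_a-W<l\le i_a}\frac{u(l)^2}{\cV(l)}\Big)_{a\le p}\longrightarrow\big(\gamma_a\sqrt{Z_{s_a}},\ Z_{s_a}\big)_{a\le p},
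\end{equation}
where the $\gamma_a$ are standard Gaussian variables, independent of each other and of $B$. Moreover, uniformly for $W\log^{12}W\le l\le N$ and with $x=l/W$,
\begin{equation}\label{wigner}
\log\cV(l)=-2x\log\Big(\frac{x}{e\eps}\sqrt{2\log(x/\eps)}\Big)+o(x).
\end{equation}
\end{Th}

\begin{rmk}
Formula \eqref{wigner} is the tail of Wigner's strength function, in the form given in \cite{FGGK}. By \eqref{limit2} it holds for $\log u(l)^2$ itself when $l=O(W^2)$. The local average of $u^2/\cV$ tends to $1$ if $l\ll W^2$, to a log-normal variable if $l\sim sW^2$ with $0<s<\infty$, and to $0$ if $l\gg W^2$. Neither the threshold nor the limit depends on $\eps$ or on the law of the entries.
\end{rmk}

\section{Proof of Theorem \ref{th1}}\label{sec4}

We begin with Proposition \ref{mass}. We then bound the resolvent near the eigenvalue with a prescribed label, and use this bound to remove finitely many rows. The removal is applied twice: once to prove Proposition \ref{gapprop}, and once to conclude.

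Throughout, $\ka=\eps^2/n$ and $G(z)=(H-z)^{-1}$. There is a constant $C_0$ such that $\|X\|\le C_0$ w.h.p.\ \cite[Appendix]{BEM}. On this event, $|\mu_l-\lam_l|\le C_0\eps$ for all $l$.

\subsection{Proof of Proposition \ref{mass}}

By (c) and dominated convergence, $V_1$ is continuous $\nu$-almost everywhere and $V_d$ is continuous for $d\ge2$. The extended continuous mapping theorem gives, for any $\delta\to0$ and $d\ge 2$,
\begin{equation}\label{riemann}
\frac1n\sum_i\sup_{|s-E|\le\delta}|\tau(\lam_i,s)-\tau(\lam_i,E)|\to0,\qquad
\frac1n\sum_k\tau(t,\lam_k)V_{d-1}(\lam_k)\to(t-E)^2V_d(t).
\end{equation}
In the second sum the terms with $\tau=0$ are omitted, and the convergence is locally uniform on $\cS\setminus\cS_{d-1}$.

Let $A=\{k:|\lam_k-E|\le(\delta_n+\eps)^{1/2}\}$. Since $\nu$ has no atom, $|A|=o(n)$. Suppose $\|X\|\le C_0$. Then $\|(D-E)\Pi\|\le\delta_n+C_0\eps$, so that $\|\one_{A^c}\Pi\|=o(1)$. For a compact set $F'\not\ni E$, write $R=(E-D)^{-1}$ on $F'$. The identity $(E-D)\Pi=\eps X\Pi-\Pi(H-E)\Pi$ gives, in operator norm,
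\begin{equation}\label{onestep}
\one_{F'}\Pi=\eps\one_{F'}RX\one_{\cN(F')}\Pi+O(\delta_n\|\one_{F'}\Pi\|).
\end{equation}

Put $F_d=F$ and $F_{s-1}=\cN(F_s)$, so that $F_s$ avoids $\cS_{s-1}$. Iterating \eqref{onestep}, we get $\|\one_{F_s}\Pi\|\le C\eps^s$ and
\[
\eps^{-d}\one_F\Pi=\one_{F_d}RX\one_{F_{d-1}}\cdots\one_{F_1}RX\one_A\Pi+o(1).
\]
For large $n$, $A$ avoids $F_1$, so a path starting in $A$ cannot reach $F_{s+1}$ in $s$ steps. We may therefore replace the $F_s$ by the disjoint sets $B_d=F$ and $B_s=F_s\setminus F_{s+1}$. The product becomes $T_d\Pi$, where $T_0=\one_A$ and $T_s=\one_{B_s}RXT_{s-1}$. The successive blocks of $X$ in this product are independent.

We claim that for $1\le s\le d$ and any bounded deterministic diagonal matrix $b$,
\[
\Big\|T_s^TbT_s-\frac1n\sum_{i\in B_s}b_iV_s(\lam_i)\,\one_A\Big\|=o_P(1).
\]
By Lemma \ref{tall} of the Appendix, $T_s^TbT_s=T_{s-1}^Tb'T_{s-1}+o_P(1)$, where
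\[
b'_k=\frac1n\sum_{i\in B_s}\frac{b_i\,\tau(\lam_i,\lam_k)}{(\lam_i-E)^2}.
\]
For $s=1$ the claim follows from the first part of \eqref{riemann}. For $s\ge2$ it follows by induction from the second part. Indeed, if $i\in B_s$, only the indices $k\in B_{s-1}$ contribute to that sum, because $V_{s-1}$ vanishes on $F_s$. The case $s=d$ proves the proposition. \qed

\subsection{The resolvent near a given eigenvalue}\label{sec42}

Until the end of Section \ref{sec4}, we make the assumptions of Proposition \ref{gapprop}.

\begin{lem}\label{key}
Let $\eta$ be the minimum of $\eps$ and of the twentieth smallest of the numbers $|\mu_l-\mu_j|$, $l\ne j$. Then $\eta>0$ w.h.p., and
\[
\ka\sum_{k=1}^n|G_{kk}(\mu_j+\ii\eta)|=o_P(1).
\]
In particular $\ka/\eta\le\ka\im\Tr G(\mu_j+\ii\eta)=o_P(1)$.
\end{lem}

The proof combines interlacing with small ball estimates, as in the Wegner estimate of Erd\H{o}s, Schlein and Yau \cite{ESY}. Here the only randomness used lies in the entries which join $E$ to a distant part of the spectrum. We redefine $A$ and introduce an interval of labels $\cJ$:
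\[
A=\{k:|\lam_k-\lam_j|\le\eps\sqrt{\log n}\},\qquad \cJ=\{l:|\lam_l-\lam_j|\le(2C_0+1)\eps\}.
\]
Both have size $o(n)$. Suppose $\|X\|\le C_0$. If $v$ is a unit vector in the spectral subspace of $H$, or of a principal minor of $H$, for an interval $[\lam_j-C\eps,\lam_j+C\eps]$, then $|(D-\lam_j)v|=O(\eps)$. Hence
\begin{equation}\label{core}
|v_{A^c}|^2=O(1/\log n).
\end{equation}

By (b), (c) and (d), there is $t_*\ne E$ in the support of $\nu$ such that $\tau$ is continuous and positive at $(E,t_*)$. Let $B$ be the set of indices in a small closed neighborhood of $t_*$. Then $|B|\ge cn$, and $\E x_{ik}^2\ge c$ for $i\in B$, $k\in A$. Call a vector of $\R^B$ \emph{spread} if at least $cn$ of its coordinates have modulus in $[c,1/c]$.

For $k\in A$, let $H^{(k)}$ be the minor without row and column $k$. We label its eigenpairs $(\mu_l^{(k)},v_l^{(k)})$ increasingly by $l\in\{1,\dots,n\}\setminus\{j\}$. By interlacing, $\mu_l^{(k)}$ lies between $\mu_l$ and $\mu_j$.

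\begin{Claim}\label{c1}
Let $\Omega_k$ be the event that $\sqrt n\eps^{-1}v_B$ is spread for every unit vector $v$ in the span of the $v_l^{(k)}$, $l\in\cJ\setminus\{j\}$. For $c$ small enough, $\bigcap_{k\in A}\Omega_k$ holds w.h.p.
\end{Claim}

\begin{proof}
Fix a unit vector $y\in\R^A$. The coordinates of $\sqrt n\one_BXy$ are independent, with variances at least $c$ and bounded fourth moments. By the Paley--Zygmund, Markov and Hoeffding inequalities, this vector is spread with probability $1-e^{-cn}$. Up to a change of $c$, being spread is stable under perturbations of norm $c'\sqrt n$ with $c'$ small. A net of size $C^{|A|}=e^{o(n)}$ and the bound $\|X\|\le C_0$ then show that w.h.p.\ the property holds for all unit $y$. Finally, \eqref{onestep} and \eqref{core}, applied to $H^{(k)}$, give $\eps^{-1}v_B=\one_BRXv_A+o(1)$, uniformly in $k$ and $v$.
\end{proof}

Put $\zeta_{kl}=\sum_{i\ne k}H_{ki}v_l^{(k)}(i)$ and
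\[
\chi_k=1\wedge\min_J\frac{n}{\eps^4|J|}\sum_{l\in J\setminus\{j\}}\zeta_{kl}^2,
\]
where $J$ runs over the intervals such that $j\in J\subset\cJ$ and $|J|\ge21$.

\begin{Claim}\label{c2}
We have $\theta:=\big(\frac1n\sum_{k\in A}\chi_k^{-1}\big)^{1/2}=o_P(1)$.
\end{Claim}

\begin{proof}
Fix $k$ and $J$. Let $r=|J|-1$ and $S=(\sqrt n\eps^{-2}\zeta_{kl})_{l\in J\setminus\{j\}}\in\R^r$. The event $\Omega_k$ depends only on $H^{(k)}$. We condition on $H^{(k)}$ and assume that it holds. For $\xi\in\R^r$ we have $\lan\xi,S\ran=\eps^{-1}\sum_ix_{ki}v(i)$, with $v=\sum_l\xi_lv_l^{(k)}$. At least $cn$ of the coefficients with $i\in B$ have order $|\xi|/\sqrt n$. Also $|\E e^{\ii sx_{ki}}|\le e^{-cs^2}$ for $|s|\le c$ and $i\in B$. Therefore
\[
|\E e^{\ii\lan\xi,S\ran}|\le e^{-c|\xi|^2}\qquad\text{for }|\xi|\le c\sqrt n.
\]
We now use the Gaussian form of Esseen's smoothing argument. If $\gamma$ is an independent standard Gaussian vector and $t>0$,
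\[
\p(|S|^2\le tr)\le e^{r/2}\,\E e^{-|S|^2/2t}=e^{r/2}\,\E e^{\ii\lan\gamma,S\ran/\sqrt t}\le(Ct)^{r/2}+C^re^{-cnt}.
\]
Apply this with $t\vee t_r$ in place of $t$, where $t_r=n^{-1/2}+C'r/n$ and $C'$ is large. The last term is then at most $e^{-c\sqrt n}$. Since $20\le r=o(n)$, we have $(Ct_r)^{r/2}\le Cn^{-5}$, as one sees by separating $r\le\sqrt n$ from $r>\sqrt n$.

There are at most $r+1$ intervals $J$ of each size. Summing over them gives $\p(\chi_k\le t,\ \Omega_k)\le Ct^{10}+Cn^{-3}$. With Claim \ref{c1}, this shows that $\min_k\chi_k\ge1/n$ w.h.p. It also shows that $\E[\one_{\Omega_k}(n\wedge\chi_k^{-1})]\le C$. Hence $\theta^2=O_P(|A|/n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
If $\eta=\eps$, the quantity to be bounded is at most $\ka n/\eps=\eps$. Suppose that $\eta<\eps$, $\|X\|\le C_0$ and $\theta<\infty$. Take $y>0$ in $[\eta,\eps]$, and put $z=\mu_j+\ii y$ and $f(s)=y/|s-z|^2$. Schur's formula and interlacing give, for $k\in A$,
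\[
\frac{\im G_{kk}(z)}{|G_{kk}(z)|^2}=y+\sum_{l\ne j}\zeta_{kl}^2f(\mu_l^{(k)})\ge y+\sum_{l\in\cJ\setminus\{j\}}\zeta_{kl}^2f(\mu_l).
\]
For $0<s\le1/(2y)$, the set $\{l\in\cJ:f(\mu_l)\ge s\}$ is an interval which contains $j$ and at least twenty other labels. We integrate the definition of $\chi_k$ over these level sets and use $f\wedge\frac1{2y}\ge f/2$. The last sum is thus at least $\frac{\chi_k\eps^4}{2n}\sum_{l\in\cJ}f(\mu_l)$. Moreover $\sum_{l\notin\cJ}f(\mu_l)\le ny/\eps^2$. It follows that
\[
\frac{\im G_{kk}(z)}{|G_{kk}(z)|^2}\ge\frac{\chi_k\eps^4}{2n}\im\Tr G(z).
\]
Hence $\sum_{k\in A}\chi_k|G_{kk}(z)|^2\le2n\eps^{-4}$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{corebound}
\ka\sum_{k\in A}|G_{kk}(\mu_j+\ii y)|\le\sqrt2\,\theta.
\end{equation}

Take imaginary parts and use \eqref{core}. We find that at most $C\theta y/\ka$ eigenvalues lie within distance $y$ of $\mu_j$. This forces $\eta>0$. It also shows that the $s$-th smallest of the numbers $|\mu_l-\mu_j|\vee\eta$, among those not exceeding $\eps$, is at least $s\ka/(C\theta)$. Using \eqref{core} again, we get for $z=\mu_j+\ii\eta$
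\[
\ka\sum_{k\notin A}|G_{kk}(z)|\le\ka\sum_l\frac{|(u_l)_{A^c}|^2}{|\mu_l-z|}\le\eps+\frac C{\log n}\sum_{s=1}^n\frac\theta s\le\eps+C\theta.
\]
Together with \eqref{corebound} and Claim \ref{c2}, this proves the lemma.
\end{proof}

\subsection{Removing finitely many rows}

Let $I$ be a set of indices of fixed size, with $\lam_i\to t_i\ne E$ for $i\in I$. Let $H'$ be the minor of $H$ on $I^c$. We label its eigenpairs $(\mu_l',v_l)$ increasingly by $I^c$. This matrix satisfies our hypotheses, and we now denote by $\eta$ the quantity of Lemma \ref{key} for $H'$. The rows $x_i=(x_{ik})_{k\notin I}$, $i\in I$, are independent of each other and of $H'$.

Call \emph{admissible} a function $\varrho$ of $H'$ such that $3\varrho\le\eta$, $\ka/\varrho=o_P(1)$, and no $l$ satisfies $\varrho\le|\mu_l'-\mu_j'|<3\varrho$. By the pigeonhole principle, one can always choose an admissible $\varrho$ among $3^{-1}\eta,\dots,3^{-20}\eta$. The cluster $\cC=\{l:|\mu_l'-\mu_j'|<\varrho\}$ has at most twenty elements. Put $y_i=(\lan x_i,v_l\ran)_{l\in\cC}$ and
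\[
H_{\rm eff}=\diag(\mu_l')_{l\in\cC}+\ka\sum_{i\in I}\frac{y_iy_i^T}{E-t_i}.
\]

\begin{lem}\label{removal}
Let $\varrho$ be admissible.
\begin{enumerate}
\item[(i)] The $\mu_l$, $l\in\cC$, are the ordered eigenvalues of $H_{\rm eff}$, up to $o_P(\ka)$. W.h.p., $|\mu_l-\mu_j|\ge\varrho/2$ for all $l\notin\cC$.
\item[(ii)] If $\cC=\{j\}$ and the signs are such that $\lan u_j,v_j\ran\ge0$, then $|u_j-v_j|=o_P(1)$ and
\[
\ka^{-1/2}u_j(i)=\frac{\lan x_i,v_j\ran}{E-t_i}+o_P(1)\max_{i'\in I}|\lan x_{i'},v_j\ran|,\qquad i\in I.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Put $\xi_l=(\lan x_i,v_l\ran)_{i\in I}$ and $z_*=\mu_j'+\ii\eta$. For real $z$ with $|z-\mu_j'|\le2\varrho$, let
\[
\Sigma(z)=\ka\sum_{l\notin\cC}\frac{\xi_l\xi_l^T}{\mu_l'-z},\qquad\Sigma_*=\ka\sum_l\frac{\xi_l\xi_l^T}{\mu_l'-z_*}.
\]
With $G'=(H'-z_*)^{-1}$, the entries of $\Sigma_*$ are $\ka\lan x_i,G'x_{i'}\ran$. Hence
\[
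\E\big[\|\Sigma_*\|\,\big|\,H'\big]\le C\ka\sum_k|G'_{kk}|+C\ka\big(\eta^{-1}\im\Tr G'\big)^{1/2}=o_P(1)
\]
by Lemma \ref{key}. Comparing the two sums term by term, we get $\sup_z\|\Sigma(z)-\Sigma_*\|\le C\Delta$, where
\[
\Delta=\ka\sum_{|\mu_l'-\mu_j'|\ge\eta}\frac{\eta|\xi_l|^2}{|\mu_l'-z_*|^2}+\frac\ka\varrho\sum_{|\mu_l'-\mu_j'|<\eta}|\xi_l|^2.
\]
We have $\E[\Delta\,|\,H']\le C\ka\im\Tr G'+C\ka/\varrho=o_P(1)$. Thus, uniformly in $z$,
\begin{equation}\label{selfenergy}
H_{II}-z-\Sigma(z)=\diag(t_i-E)_{i\in I}+o_P(1).
\end{equation}

In $H-z$, we eliminate by Schur complements first the span of the $v_l$ with $l\notin\cC$, and then $\R^I$. The second pivot is the matrix \eqref{selfenergy}, and what remains is $H_{\rm eff}-z+o_P(\ka)$. W.h.p.\ $\cC$ is an interval of integers, and $i\in I$ precedes it if and only if $t_i<E$. The two pivots then have $\min\cC-1$ negative eigenvalues in total. By additivity of inertia,
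\[
\#\{l:\mu_l<z\}=\min\cC-1+\#\{\text{negative eigenvalues of }H_{\rm eff}-z+o_P(\ka)\},
\]
uniformly for $|z-\mu_j'|\le2\varrho$. The spectrum of $H_{\rm eff}$ is within $\varrho+O_P(\ka)$ of $\mu_j'$, so (i) follows.

For (ii), write $u_j=u_I+\alpha v_j+\sum_{l\ne j}c_lv_l$. By (i), $\mu_j=\mu_j'+O_P(\ka)$. The eigenvalue equation reads
\[
c_l=-\sqrt\ka\,\frac{\lan\xi_l,u_I\ran}{\mu_l'-\mu_j},\qquad\big(H_{II}-\mu_j-\Sigma(\mu_j)\big)u_I=-\alpha\sqrt\ka\,\xi_j.
\]
By \eqref{selfenergy}, $|u_I|^2=O_P(\ka)$. Then $\sum_lc_l^2\le C\Delta|u_I|^2/\varrho=o_P(1)$. Hence $\alpha=1-o_P(1)$, and \eqref{selfenergy} gives the formula.
\end{proof}

\subsection{Proof of Proposition \ref{gapprop}}

Fix $K$, and let $I$ consist of the $K$ indices whose $\lam_i$ are closest to $t_*$. Then $t_i=t_*$ for $i\in I$. Denote by $\gap(\cdot)$ the smallest distance between two eigenvalues of a matrix, with the value $+\infty$ in dimension one. By Lemma \ref{removal}(i), it is enough to prove that for every $m>0$,
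\[
\lim_{K\to\infty}\limsup_{n\to\infty}\p\big(\gap(H_{\rm eff})\le m\ka\big)=0.
\]
Suppose that this fails. We can then find $K\to\infty$, $n=n_K\to\infty$ with $I\subset B$, and realizations of $H'$ satisfying \eqref{core}, along which the conditional probability stays above a positive constant. We may assume that $r=|\cC|\ge2$ is constant. We condition on these realizations, and set
\[
Y=K^{-1/2}\sum_{i\in I}\big(y_iy_i^T-\E y_iy_i^T\big).
\]
There are deterministic symmetric matrices $b_K$ such that $\p(\gap(b_K+Y)\le CK^{-1/2})\ge c$. The summands of $Y$ are independent and have bounded third moments, by (a). Along a subsequence, $Y$ therefore converges in law, with its covariances, to a centered Gaussian symmetric matrix $Y_\infty$.

This Gaussian matrix may be degenerate, for instance when the entries are signs. Let $\mathcal K$ be the space of symmetric matrices $Q$ such that $\Tr QY_\infty=0$ almost surely. Let $U$ be the matrix with columns $v_l$, $l\in\cC$, and put $\tilde Q=UQU^T$. The diagonal and off-diagonal parts of the form $\lan x_i,\tilde Qx_i\ran$ are uncorrelated, so that
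\[
\operatorname{Var}(\Tr QY)\ge c\sum_{k\ne k'\in A}\tilde Q_{kk'}^2.
\]
By \eqref{core}, if $Q\in\mathcal K$, the off-diagonal part of $\tilde Q$ tends to zero in norm. For $Q,Q'\in\mathcal K$ we get $\|[Q,Q']\|=\|[\tilde Q,\tilde Q']\|\to0$. So the elements of $\mathcal K$ commute, and they are diagonal in a common orthonormal basis. In this basis the support of $Y_\infty$ contains all symmetric matrices with zero diagonal. Hence $Y_\infty$ has the law of $Y'+cY''$, where $Y''$ is independent of $Y'$, has zero diagonal, and has independent standard Gaussian entries above it.

We now use an identity exploited in \cite{NTV}. Let $b$ be any symmetric matrix, and suppose that $b+cY''$ has two eigenvalues at distance at most $\delta$. Let $(\mu,w)$ be one of the two eigenpairs, and choose $k$ with $|w(k)|\ge r^{-1/2}$. By interlacing, the $k$-th minor has an eigenpair $(\mu',v)$, taken from a fixed eigenbasis, with $|\mu-\mu'|\le\delta$. If $h$ is the removed column, then $(\mu-\mu')\lan v,w\ran=w(k)\lan v,h\ran$. Thus $|\lan v,h\ran|\le\delta\sqrt r$. Given the minor, $\lan v,h\ran$ is Gaussian with variance $c^2$. A union bound over $k$ and $v$, after conditioning on $Y'$, gives
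\[
\sup_b\p\big(\gap(b+Y_\infty)\le\delta\big)\le C\delta.
\]
The functions $\gap(b+\cdot)$ are $2$-Lipschitz, uniformly in $b$. Therefore $\p(\gap(b_K+Y)\le CK^{-1/2})\to0$, a contradiction. \qed

\subsection{End of the proof}

Take $I=\{i_1,\dots,i_q\}$. By Proposition \ref{gapprop} applied to $H'$, for each $j=j_a$ the choice $\varrho=\frac13(\eta\wedge\min_{l\ne j}|\mu_l'-\mu_j'|)$ is admissible, and w.h.p.\ it gives $\cC=\{j\}$. We give independent uniform signs to the $v_{j_a}$ and align the $u_{j_a}$ with them. Then Lemma \ref{removal}(ii) applies.

Let $d\ge2$. Conditionally on $H'$, the vectors $(\eps^{1-d}\lan x_{i_b},v_{j_a}\ran)_{a\le p}$ are independent for different $b$. They involve only the coordinates of the $v_{j_a}$ in a fixed compact set $F$ which avoids $\cS_{d-2}$. By Proposition \ref{mass} for $H'$, polarization and \eqref{riemann}, their conditional covariances satisfy
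\[
\eps^{2-2d}\sum_k\tau(\lam_{i_b},\lam_k)v_{j_a}(k)v_{j_{a'}}(k)=\one_{a=a'}(t_b-E)^2V_d(t_b)+o_P(1).
\]
Split the indices of $F$ into $m$ groups of size at most $\lceil n/m\rceil$, and apply Proposition \ref{mass} to each group. This gives $\eps^{2-2d}\max_{k\in F}v_{j_a}(k)^2\le C/m+o_P(1)$ for every $m$. Lyapunov's central limit theorem now proves (i).

Let $d=1$. The joint law of the $\lan x_{i_b},v_{j_a}\ran$ does not change if $x_{i_b}$ is replaced by $\tilde x_{i_b}$. After this replacement we can replace $v_{j_a}$ by $u_{j_a}$, because their difference is $o_P(1)$ and is independent of $\tilde x$. This is the first assertion of (ii). If $\tau$ is continuous at $(E,t_b)$, the conditional covariances converge to $\one_{a=a'}\tau(E,t_b)$ by \eqref{core}. The second assertion follows, directly for Gaussian entries and by Lyapunov's theorem otherwise. \qed

\section{Proof of Theorem \ref{th2}}\label{sec5}

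We compare $u$ with the solution of a recursion which keeps only the steps $k\to l$. This is a rigorous version of what physicists call the forward approximation. We first study the deterministic profile, then the recursion, and finally the error. Set
\[
A=\{k:|\lam_k|<\sqrt\eps\}=\{-m,\dots,m\},\qquad x_0=\lceil3+3/c_0\rceil,\qquad l_0=x_0W,
\]
\[
T=\lceil\log^5W\rceil,\qquad l_1=\lceil W\log^{11}W\rceil,\qquad b(x)=\frac1{x\log W}+\frac1{x^2}.
\]

\subsection{The profile and a Markov chain}

For $1/4\le x\le3N/W$, let $L(x)$ be the number such that
\[
q_x(y)=\frac{\eps^2}{Wx^2}\,e^{L(x)y/W},\qquad W/2<y\le W,
\]
is a probability on the integers $y$. Summing the geometric series gives
\begin{equation}\label{Lasym}
L(x)=2\log(x/\eps)+\log\big(2\log(x/\eps)\big)+o(1)\asymp\log W.
\end{equation}
We have $q_x\le CL/W$. Under $q_x$, the variable $1-y/W$ has mean $\asymp1/L$ and variance $\asymp1/L^2$. Implicit differentiation gives $0<L'(x)\le C/x$ and $|L''(x)|\le C/x^2$. Define
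\[
g(l)=\exp\int_0^{\lam_l\vee0}L(s+\tfrac12)\,\ud s,\qquad Q(k,l)=a_l\frac{g(l)}{g(k)}\one_{0<|l-k|\le W}.
\]

Let $-m\le k\to l$, $x=\lam_l$ and $y=l-k$. The midpoint rule shows that
\[
Q(k,l)=q_x(y)\exp O\Big(\frac{1-y/W}x+\frac1{x^2}\Big).
\]
The same formula holds with $q_{\lam_k+1}$ in place of $q_x$. Consequently
\begin{equation}\label{Qlong}
Q(k,l)\le\frac{C\log W}W,\qquad\sum_{l:\,k\to l}Q(k,l)=e^{O(b(\lam_k+1))},\qquad\sum_{k:\,k\to l}Q(k,l)=e^{O(b(\lam_l))},
\end{equation}
where the last identity is for $l\ge W$. For the other pairs, \eqref{Lasym} gives
\begin{equation}\label{Qshort}
Q(k,l)\le a_le^{L(\lam_l+1/2)/2}\le\frac{C\eps\log W}{W\lam_l}\qquad(l\ge W,\ k\not\to l).
\end{equation}

Let $h(k)=g(k)$ for $k>2N$, and $h(k)=\sum_{k\to l}a_lh(l)$ for $-m\le k\le2N$. Then
\[
P(k,l)=a_l\frac{h(l)}{h(k)}\one_{k\to l}
\]
is a Markov kernel. Let $U(k,l)$ be the probability that this chain, started at $k$, visits $l$. Let $\cV(k,l)$ be the sum of $a_{k_1}\cdots a_{k_d}$ over the paths $k\to k_1\to\dots\to k_d=l$. Then $U(k,l)=\cV(k,l)h(l)/h(k)$ and $\cV(0,l)=\cV(l)$.

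\begin{lem}\label{chain}
The following estimates hold uniformly.
\begin{enumerate}
\item[(i)] $h\asymp g$, and $h(k)=(1+o(1))h(0)$ for $k\in A$.
\item[(ii)] $P(k,l)\le U(k,l)\le CW^{-1}\log W$ for $k<l\le 2N$.
\item[(iii)] $U(k,l)=(1+o(1))/W$ for $l_1\le l\le N$ and $-m\le k\le l-(T-1)W$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $(h/g)(k)=\sum_{k\to l}Q(k,l)(h/g)(l)$. Along any path, the sum of the $b(\lam_k+1)$ is bounded, since $N\le W^{1/c_0}$. Hence \eqref{Qlong} gives $h\asymp g$, and then $P\le CW^{-1}\log W$. For $k\in A$, the sums defining $h(k)$ and $h(0)$ differ by at most $2m$ terms of size $O(W^{-1}\log W)$. This proves (i). The chain visits the set $\{k':k'\to l\}$ at most once, which gives (ii).

By the Markov property, it suffices to prove (iii) when $l-k\le TW$. Put $L=L(\lam_l)$ and $q=q_{\lam_l}$. Let $U_0(y)$ be the probability that the random walk with steps of law $q$ visits $y$. As in (ii), $U_0(y)\le CL/W$ for $y>0$. We first show that
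\begin{equation}\label{renewal}
U_0(y)=(1+o(1))/W\qquad\text{for }y\ge(T-1)W.
\end{equation}
Let $S$ be the sum of $T-3$ steps. Its law is log-concave. It is therefore unimodal, and its largest atom is at most $C(\operatorname{Var}S)^{-1/2}\le CL/(W\sqrt T)$; see \cite{BMM}. For $0\le r\le W$, the total variation distance between $S$ and $S+r$ is thus at most $CL/\sqrt T$. Since $U_0(y-r)=\E U_0(y-r-S)$ and $y-r-S>0$, we get
\[
|U_0(y)-U_0(y-r)|\le\frac{CL^2}{W\sqrt T}=o(1/W).
\]
Decomposing according to the last point visited in $[0,y]$ gives $\sum_{r=0}^{W-1}U_0(y-r)\,q((r,W])=1$. The mean of $q$ is $(1-o(1))W$, so \eqref{renewal} follows.

A path inside $[l-TW,l+TW]$ has at most $4T$ steps, and each step has weight $a_l(1+O(T/\lam_l))$. Since $T^2\ll\lam_l$, for $k,k'$ in this interval with $k'-k\ge(T-1)W$ we obtain
\begin{equation}\label{Vloc}
\cV(k,k')=(1+o(1))e^{-L(k'-k)/W}U_0(k'-k)=\frac{1+o(1)}We^{-L(k'-k)/W}.
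\end{equation}
For $k\le l$ we have $h(k)=\sum\cV(k,k')a_{k''}h(k'')$, where the sum is over $k'\to k''$ with $k'\le l+TW<k''$. By \eqref{Vloc}, $h(k)e^{-Lk/W}$ is constant on $[l-TW,l]$ up to a factor $1+o(1)$. A second use of \eqref{Vloc} gives (iii).
\end{proof}

The case $k=0$ of the lemma gives
\begin{equation}\label{Vg}
\cV(l)=(1+o(1))\frac{h(0)}{Wh(l)}\asymp\frac1{Wg(l)},\qquad l_1\le l\le N.
\end{equation}
Integrating \eqref{Lasym} now proves \eqref{wigner}.

\subsection{The forward recursion}

For $v\in\R^A$, define $w=w_v$ by $w=v$ on $A$, $w(l)=0$ for $l<-m$, and
\[
w(l)=-\frac\eps{\lam_l}\sum_{k\to l}X_{lk}w(k),\qquad l>m.
\]
Note that $w$ vanishes on $(m,W/3]$. Let $\cF_l$ be generated by the $x_{kk'}$ with $k,k'\le l$ and by an independent sign.

\begin{lem}\label{forward}
If $v$ is $\cF_{l_0}$-measurable and $|v|=1+o_P(1)$, then \eqref{limit2} holds with $w_v$ in place of $u$.
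\end{lem}

\begin{proof}
Put
\[
\omega(l)=\frac{h(l)}{h(0)}w(l)^2,\qquad\sigma(l)=\sum_k\omega(k)P(k,l),\qquad M_l=\sum_{k\le l<k'}\omega(k)P(k,k').
\]
For $l>m$, write $w(l)=\chi_l\big(a_l\sum_{k\to l}w(k)^2\big)^{1/2}$, with $\chi_l=x_{l,l-1}$ if the sum vanishes. Then
\[
M_m=(1+o(1))|v|^2,\qquad M_l-M_{l-1}=\omega(l)-\sigma(l)=\sigma(l)(\chi_l^2-1).
\]
When $v$ is $\cF_{l-1}$-measurable, $\chi_l$ is, given $\cF_{l-1}$, a linear form in the $x_{lk}$ with a unit vector of coefficients. In particular it is conditionally sub-Gaussian with variance one.

Every step from the interval $\{k:k\to l\}$ leaves this interval. Hence $\sum_{k\to l}\omega(k)\le\max_{m\le k<l}M_k$, and
\begin{equation}\label{sigmabound}
\sigma(l)\le\frac{C\log W}W\max_{m\le k<l}M_k.
\end{equation}
We shall use Bernstein's inequality in the following form. The partial sums of $r$ terms $c_l(\chi_l^2-1)$, with predictable $|c_l|\le\beta$, exceed $y$ in modulus with probability at most
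\begin{equation}\label{bern}
2\exp\big(-c\min\{y^2/(r\beta^2),\,y/\beta\}\big).
\end{equation}

\emph{Step 1: the initial value.} Let $v$ be a deterministic unit vector, and stop $M$ when it exceeds $2$. For fixed $0<y<1/2$, \eqref{sigmabound} and \eqref{bern} give $\max_{l\le l_0}|M_l-M_m|\le y$, except with probability $2e^{-cy^2W/\log^2W}$. Each $M_l$ is a quadratic form in $v$. The unit sphere of $\R^A$ has a $\frac14$-net of size $9^{|A|}$, and $|A|\le2\sqrt\eps W+1$. Therefore
\[
\sup_{|v|=1}\max_{m\le l\le l_0}|M_l-1|=o_P(1).
\]
From now on $v$ is as in the statement. Conditionally on $\cF_{l_0}$, $(M_l)_{l\ge l_0}$ is a nonnegative martingale which starts at $1+o_P(1)$. In particular $\max_lM_l=O_P(1)$. It follows that w.h.p., for all $l_0<l\le N$,
\begin{equation}\label{small}
\sigma(l)\le W^{-1}\log^2W,\qquad|\chi_l|\le\log W,\qquad\omega(l)\le W^{-1}\log^4W.
\end{equation}

\emph{Step 2: local equilibrium.} Let $l\ge l_1$ and $l'=l-TW$. Iterating the relations $\sigma=\omega P$ and $\omega(k)=\sigma(k)+M_k-M_{k-1}$ gives
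\[
\sigma(l)=\sum_{k\le l'<k'}\omega(k)P(k,k')U(k',l)+\sum_{l'<k<l}U(k,l)(M_k-M_{k-1}).
\]
By Lemma \ref{chain}(iii), the first sum is $(1+o(1))M_{l'}/W$. We apply \eqref{bern} to $W$ times the second sum and to $M_l-M_{l'}$, stopping when the first bound in \eqref{small} fails. We can take $r=TW$, $\beta=CW^{-1}\log^3W$ and $y=W^{-1/3}$. A union bound over $l$ gives
\begin{equation}\label{loceq}
\max_{l_1\le l\le N}\Big(|W\sigma(l)-M_l|+\max_{l'\le k\le l}|M_k-M_l|\Big)=o_P(1).
\end{equation}

\emph{Step 3: the diffusion limit.} The conditional variance of $M_l-M_{l-1}$ is
\[
2\sigma(l)^2+O\Big(\sum_k\omega(k)^2P(k,l)^2\Big).
\]
It is always $O(\sigma(l)^2)$, so by \eqref{small} the indices $l_0<l<l_1$ contribute $o_P(1)$ to the bracket. For $l\ge l_1$, the error term is $O(W^{-3}\log^CW)$. Let $\mathcal M_s=M_{l_0+\lfloor sW^2\rfloor}$. By \eqref{loceq},
\[
\lan\mathcal M\ran_s-2\int_0^s\mathcal M_r^2\,\ud r=o_P(1),
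\]
locally uniformly in $s$. By \eqref{sigmabound}, the largest jump of $\mathcal M$ and that of its bracket, until $\mathcal M$ leaves a bounded set, tend to zero in $L^2$. The martingale diffusion approximation \cite[Chapter 7, Theorem 4.1]{EK} then shows that $\mathcal M$ converges in law to the solution of $\ud Z=\sqrt2Z\,\ud B$ with $Z_0=1$. Since $Z_s\to0$ as $s\to\infty$, the maximal inequality for nonnegative martingales also gives $M_l=o_P(1)$ when $l\gg W^2$.

\emph{Step 4: the coordinates.} By \eqref{Vg} and \eqref{loceq}, for $i=i_a$,
\[
\frac{w(i)}{\sqrt{\cV(i)}}=\chi_i\sqrt{M_i}+o_P(1),\qquad\frac1W\sum_{i-W<l\le i}\frac{w(l)^2}{\cV(l)}=(1+o(1))\sum_{i-W<l\le i}\omega(l)=M_i+o_P(1).
\]
This settles the indices with $s_a=\infty$, so we assume that all $s_a$ are finite. Then $W\sigma(i_a)$ is bounded below in probability. By \eqref{small}, the squared coefficients $\omega(k)P(k,i_a)/\sigma(i_a)$ of $\chi_{i_a}$ are uniformly $o_P(1)$. The law of $\chi_{i_a}$ given $\cF_{i_a-1}$ is thus asymptotically standard Gaussian.

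It remains to prove independence. Let $\varphi_1,\dots,\varphi_p$ be continuous functions, bounded above and below by positive constants. Change the probability by the bounded density
\[
\prod_a\frac{\varphi_a(\chi_{i_a})}{\E[\varphi_a(\chi_{i_a})\,|\,\cF_{i_a-1}]}.
\]
This modifies the conditional law of only $p$ increments of $M$, and these increments tend to zero. Events of vanishing probability keep a vanishing probability. Step 3 therefore gives the same limit under the new measure. The denominators converge to $\E\varphi_a(\gamma_a)$. Hence, for $\Phi$ bounded and continuous,
\[
\E\Big[\Phi(\mathcal M)\prod_a\varphi_a(\chi_{i_a})\Big]\longrightarrow\E\Phi(Z)\prod_a\E\varphi_a(\gamma_a).\qedhere
\]
\end{proof}

\subsection{From the recursion to the eigenvector}

We use a standard norm bound. If $|c_{lk}|\le1$ are deterministic, the matrix $[c_{lk}X_{lk}]$ has norm at most $C_0$ w.h.p. To see this, cut it into $W\times W$ blocks, which lie on three diagonals, and apply the net bound for sub-Gaussian matrices to their triangular parts. Each block fails with probability $e^{-cW}$. In particular the eigenvalue $\mu$ of $u$ satisfies $|\mu|\le C_0\eps$ w.h.p.

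\begin{Claim}\label{c3}
There is an $\cF_{l_0}$-measurable unit vector $\hat u$ such that, for a suitable coupling of the signs, $|u-\hat u|\le W^{-2}$ w.h.p. Moreover $|\hat u_A|=1-o_P(1)$.
\end{Claim}

\begin{proof}
Let $\hat X$ be the restriction of $X$ to $[-l_0,l_0]^2$, extended by zero. Let $(\hat\mu,\hat u)$ be the eigenpair with label $0$ of $\hat H=D+\eps\hat X$. Consider a matrix on the segment from $\hat H$ to $H$, and a unit eigenvector $f$ of it with eigenvalue in $[-C_0\eps,C_0\eps]$. The eigenvalue equation gives $|f_{A^c}|\le C\sqrt\eps$ and, for $d\ge 1$,
\[
|f_{\{|k|>dW\}}|\le C\eps\,|f_{\{|k|>(d-1)W\}}|.
\]
Hence $|(H-\hat H)f|\le(C\eps)^{x_0}$. Integrating the derivative of the eigenvalue with label $0$ along the segment, we get $|\mu-\hat\mu|\le(C\eps)^{x_0}$. Thus $|(\hat H-\hat\mu)u|\le2(C\eps)^{x_0}$.

Proposition \ref{gapprop} applies to the central block of $\hat H$, with $n=2l_0+1$, coupling $\eps\sqrt{n/W}$, $E=0$ and $\tau(s,t)=\one_{|s-t|\le1}$. So w.h.p.\ the other eigenvalues of $\hat H$ are at distance at least $\eps^2/W$ from $\hat\mu$. We conclude that $|u\mp\hat u|\le CW\eps^{-2}(C\eps)^{x_0}\le W^{-2}$.
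\end{proof}

Let $O=\{l_0+1,\dots,N\}$. For $\Gamma\subset O$, a superscript $\Gamma$ on $X$, and on the matrices $K,K'$ below, means that the rows and columns in $\Gamma$ are set to zero. For complex $|z|\le2C_0\eps$ and $v\in\R^A$, put
\[
R_z=\one_{A^c}(z-D)^{-1},\qquad\psi^\Gamma=\psi^\Gamma_{z,v}=(1-\eps R_zX^\Gamma)^{-1}v.
\]
This is well defined and analytic in $z$ when $\|X^\Gamma\|\le C_0$, because $\|\eps R_z\|\le2\sqrt\eps$. The vector $\psi^\Gamma$ equals $v$ on $A$, vanishes on $\Gamma$, and solves $(D+\eps X^\Gamma-z)\psi^\Gamma=0$ outside $A$. In particular $u=\psi^\emptyset_{\mu,u_A}$.

We use the weighted norm $|f|_*^2=\sum_lg(l\wedge l_0)|f(l)|^2$ and the associated operator norm. Write $\eps R_0X=K+K'$, where $K$ contains the entries $(l,k)$ such that $k\to l$ and $W/3<l\le l_0+W$. Let
\[
\Omega_\Gamma=\big\{\|X^\Gamma\|\le C_0,\ \|K^\Gamma\|_*\le\log W,\ \|K'^{\,\Gamma}\|_*\le\eps^{2/5}\big\}.
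\]
These events increase with $\Gamma$, and $\Omega_\Gamma$ does not depend on the rows in $\Gamma$.

\begin{Claim}\label{c4}
The event $\Omega_\emptyset$ holds w.h.p. On $\Omega_\Gamma$, if $|v|\le1$, then
\[
|\psi^\Gamma|_*\le\log^CW,\qquad\sum_{k\le l_0}g(k)|\psi^\Gamma(k)-w_v(k)|^2\le\eps^{2/3}.
\]
\end{Claim}

\begin{proof}
After conjugation by the weight, $X_{lk}$ appears in $\eps R_0X$ with a coefficient of modulus $\eps|\lam_l|^{-1}(g(l\wedge l_0)/g(k\wedge l_0))^{1/2}$. For $x\le x_0+1$ we have $e^{L(x)}\le C\eps^{-2}\log W$. So the coefficients of $K$ are $O(\sqrt{\log W})$.

For $K'$ there are three cases. If $l>l_0+W$, the coefficient is at most $\eps$. If $l>W/3$ and $l-k\le W/2$, it is at most $C\sqrt\eps\log W$. If $l\le W/3$ and $l\notin A$, it is at most $C|\lam_l|^{-1}\eps^{1-(\lam_l\vee0)}\log W\le C\sqrt\eps\log W$. The norm bound above proves the first assertion.

On $\Omega_\Gamma$ we have $\|\eps R_zX^\Gamma-K^\Gamma\|_*\le C\eps^{2/5}$, since $R_z=(1+O(\sqrt\eps))R_0$ entrywise. The matrix $K^\Gamma$ is nilpotent of order at most $2x_0+4$, so $\|(1-K^\Gamma)^{-1}\|_*\le\log^CW$. Finally, $(1-K^\Gamma)^{-1}v$ coincides with $w_v$ on $\{k\le l_0\}$. The resolvent identity gives both bounds.
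\end{proof}

Norm bounds lose a factor at each step, so they cannot be used beyond a bounded number of layers. On $O$ we compute second moments instead, by removing the visited sites one at a time, in the spirit of \cite{AM}.

\begin{Claim}\label{c5}
Let $v$ be $\cF_{l_0}$-measurable, with $|v|\le1$. Uniformly in $l\in O$ and $|z|\le2C_0\eps$,
\begin{align*}
F(l)&:=g(l)\max_{\Gamma\subset O}\E\big[\one_{\Omega_\Gamma}|\psi^\Gamma(l)|^2\big]\le W^{-1}\log^CW,\\
e(l)&:=g(l)\max_{\Gamma\subset(l,N]}\E\big[\one_{\Omega_\Gamma}|\psi^\Gamma(l)-w_v(l)|^2\big]\le W^{-1}\sqrt\eps.
\end{align*}
\end{Claim}

\begin{proof}
We start with a maximum principle. For $f\ge0$ on $O$, let
\[
\cT f(l)=(1+\sqrt\eps/\lam_l)\sum_{k\in O}Q(k,l)f(k).
\]
We claim that
\begin{equation}\label{maxp}
f(l)\le\cT f(l)+\beta/\lam_l\ \text{ on }O\qquad\Longrightarrow\qquad f\le C\beta\log W.
\end{equation}
Let $\phi(l)=\exp(C_1\int_1^{\lam_l}b)$, so that $\phi\asymp1$ on $O$. If $k\to l$, then $\phi(k)\le\phi(l)e^{-C_1b(\lam_l)/2}$. By \eqref{Qshort}, the other $k$ have total weight $o(b(\lam_l))$. With \eqref{Qlong}, we obtain $\cT\phi(l)\le(1-b(\lam_l))\phi(l)$ if $C_1$ is large. Evaluating the hypothesis at a point where $f/\phi$ is maximal proves \eqref{maxp}.

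Let $l\in O\setminus\Gamma$ and $\Gamma'=\Gamma\cup\{l\}$. Let $G^\Gamma$ be the inverse of the restriction of $D+\eps X^\Gamma-z$ to $A^c$. Subtracting the equations for $\psi^\Gamma$ and $\psi^{\Gamma'}$ gives
\[
\psi^\Gamma(l)=-\eps G^\Gamma_{ll}\sum_kX_{lk}\psi^{\Gamma'}(k).
\]
On $\Omega_\Gamma$, the resolvents on $A^c$ have norm $O(\eps^{-1/2})$. Schur's formula then gives $1/G^\Gamma_{ll}=\lam_l+O(\eps)$.

We bound $\one_{\Omega_\Gamma}$ by $\one_{\Omega_{\Gamma'}}$ and integrate over row $l$, which is independent of $(v,X^{\Gamma'})$. The cross terms vanish. The terms with $k\le l_0$ occur only if $l\le l_0+W$, and they are controlled by \eqref{Qlong}, \eqref{Qshort} and Claim \ref{c4}. We obtain $F(l)\le\cT F(l)+W^{-1}\lam_l^{-1}\log^CW$, and \eqref{maxp} gives the first bound.

Now let $\Gamma\subset(l,N]$. On $\Omega_\Gamma$,
\[
\psi^\Gamma(l)-w(l)=O(\eps/\lam_l)\,\psi^\Gamma(l)-\frac\eps{\lam_l}\sum_kX_{lk}\big(\psi^{\Gamma'}(k)-\one_{k\to l}\,w(k)\big).
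\]
The differences in the sum are again independent of row $l$, and $\Gamma'\subset(k,N]$ when $k\to l$. We use $|\alpha+\alpha'|^2\le(1+\lam_l/\eps)|\alpha|^2+(1+\eps/\lam_l)|\alpha'|^2$. The terms with $k\in O$ are bounded through $e(k)$ if $k\to l$, and through $F(k)$ and \eqref{Qshort} otherwise. The terms with $k\le l_0$ are bounded by Claim \ref{c4}. This gives
\[
e(l)\le\cT e(l)+\frac{C\eps\log W}{\lam_l}\max_OF+\frac{C\eps^{2/3}\log W}W\one_{l\le l_0+W}.
\]
A second application of \eqref{maxp} ends the proof.
\end{proof}

We can now conclude. By Cauchy's formula on the circle $|z|=2C_0\eps$, the bounds of Claim \ref{c5} for $\Gamma=\emptyset$ remain true, up to a constant, with a supremum over $|z|\le C_0\eps$ inside the expectation. They therefore hold at the random point $z=\mu$. Take $v=\hat u_A$, and let $\mathbf e_k$ be the basis vectors. Then
\[
u(l)-w_v(l)=\big(\psi^\emptyset_{\mu,v}(l)-w_v(l)\big)+\sum_{k\in A}\big(u(k)-\hat u(k)\big)\psi^\emptyset_{\mu,\mathbf e_k}(l).
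\]
Let $\Omega$ be the intersection of $\Omega_\emptyset$ with the event of Claim \ref{c3}. By Claim \ref{c5} and \eqref{Vg}, uniformly for $l_1\le l\le N$,
\[
\E\big[\one_\Omega|u(l)-w_v(l)|^2\big]\le C\big(\sqrt\eps+W^{-3}\log^CW\big)\cV(l)=o(\cV(l)).
\]
So the left-hand side of \eqref{limit2} changes by $o_P(1)$ when $u$ is replaced by $w_v$. Theorem \ref{th2} follows from Lemma \ref{forward}. \qed

\section{Appendix}

We return to hypotheses (a)--(c). The following lemma was used in the proof of Proposition \ref{mass}.

\begin{lem}\label{tall}
Let $Y=\one_BX\one_{B'}$, where $B\cap B'=\emptyset$, and let $b$ be a bounded deterministic diagonal matrix. Let $T$ be independent of $Y$, of rank $o(n)$, with $\|T\|=O_P(1)$. Then $\|T^T(Y^TbY-\E Y^TbY)T\|=o_P(1)$.
\end{lem}

\begin{proof}
Suppose first that the $x_{ik}$ are bounded. For a fixed unit vector $v$, the coordinates of $\sqrt nYv$ are independent and sub-Gaussian. By Bernstein's inequality, $\lan Yv,bYv\ran$ deviates from its mean by more than a given constant with probability at most $2e^{-cn}$. We condition on $T$ and take a union bound over a $\frac14$-net of the unit sphere of its range, which has size $e^{o(n)}$.

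In general, truncate the $x_{ik}$ at a level $K$ and recenter them. By Lata\l a's theorem \cite{Lat}, an $n\times n$ matrix with independent centered entries has expected norm at most $C\sqrt n$ times the largest $L^4$ norm of an entry. The discarded part of $Y$ thus has expected norm $O(K^{-1/2})$. The diagonal matrix $\E Y^TbY$ changes by $O(K^{-4})$. It remains to let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{deloc}]
Let $c_1$ be the constant of the statement, and put $\eta=\sqrt\ka$ and $z=y+\ii\eta$. The spectral decomposition gives
\begin{equation}\label{wiener}
\sum_ju_j(k)^4\le\sum_{j,j'}\frac{4\eta^2u_j(k)^2u_{j'}(k)^2}{(\mu_j-\mu_{j'})^2+4\eta^2}=\frac\eta\pi\int|G_{kk}(z)|^2\,\ud y.
\end{equation}
Suppose $\|X\|\le C_0$. The spectral measure of the $k$-th basis vector has second moment $O(\eps^2)$ around $\lam_k$. Since $\eta|G_{kk}|^2\le\im G_{kk}$, the region $|y-\lam_k|>c_1/2$ contributes $O(\eps^2+\eta)$ to \eqref{wiener}.

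Let $|y-\lam_k|\le c_1/2$. Let $\E_k$ be the expectation over row $k$, and let $G^{(k)}$ be the resolvent of the minor. Assume that the corresponding minor of $X$ has norm at most $C_0$. Write $1/G_{kk}=1/\mathfrak m+\Theta$, where $\E_k\Theta=0$. By Schur's formula, $-\im(1/\mathfrak m)=\eta t$, where
\[
t=1+\eta\sum_{l\ne k}\tau(\lam_k,\lam_l)\im G^{(k)}_{ll}.
\]
Put $t'=1+\eta\im\Tr G^{(k)}=1+\ka\|G^{(k)}\|_{\rm HS}^2$. The identity $(D-z)G^{(k)}=1-\eps XG^{(k)}$ on the minor shows that the rows with $|\lam_l-y|>c_1/2$ contribute at most $Cn+C\eps^2\|G^{(k)}\|_{\rm HS}^2$ to $\|G^{(k)}\|^2_{\rm HS}$. For the other rows, $\tau(\lam_k,\lam_l)\ge c_1$. Hence $t'\le Ct$.

By Whittle's inequality \cite{Wh} and (a), a centered quadratic form in the $x_{kl}$ has $L^3$ norm at most $C$ times the Hilbert--Schmidt norm of its matrix. Thus $\E_k|\Theta|^3\le C\eta^3t^{3/2}$. We have $|G_{kk}|\le2|\mathfrak m|$ unless $|\Theta|\ge1/(2|\mathfrak m|)$, and we always have $|G_{kk}|\le1/\eta$. Since $|\mathfrak m|\le1/(\eta t)$,
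\[
\E_k\,\eta|G_{kk}|^2\le4\eta|\mathfrak m|^2+C\eta^2|\mathfrak m|^3t^{3/2}\le C\eta|\mathfrak m|^2\sqrt t.
\]
If $t$ exceeds a large constant, then $|\Theta|\le\eta t/2$ with probability at least $1/2$, so that $\E_k\im G_{kk}\ge c\eta t|\mathfrak m|^2$. Otherwise we use $\eta|G_{kk}|^2\le\im G_{kk}$. In both cases,
\[
\E_k\,\eta|G_{kk}|^2\le Ct'^{-1/2}\,\E_k\im G_{kk}.
\]

By interlacing, $t'\ge\eta\im\Tr G$. We sum over $k$ and integrate over a bounded interval of $y$. Since $\int\im\Tr G\,\ud y=\pi n$, we find
\[
\E\Big[\one_{\|X\|\le C_0}\sum_{j,k}u_j(k)^4\Big]\le C\,\E\int\Big(\frac{\im\Tr G}\eta\Big)^{1/2}\ud y+o(n)\le\frac{Cn}{(\eps\sqrt n)^{1/2}}+o(n)=o(n).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} M. Aizenman, S. Molchanov, \emph{Localization at large disorder and at extreme energies: an elementary derivation}, Comm. Math. Phys. 157 (1993).

\bibitem{ABB} R. Allez, J. Bun, J.-P. Bouchaud, \emph{The eigenvectors of Gaussian matrices with an external source}, arXiv:1412.7108.

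\bibitem{BEM} F. Benaych-Georges, N. Enriquez, A. Micha\"{\i}l, \emph{Eigenvectors of a matrix under random perturbation}, arXiv:1801.10512.

\bibitem{Ben} L. Benigni, \emph{Eigenvectors distribution and quantum unique ergodicity for deformed Wigner matrices}, arXiv:1711.07103.

\bibitem{BMM} S. Bobkov, A. Marsiglietti, J. Melbourne, \emph{Concentration functions and entropy bounds for discrete log-concave distributions}, Combin. Probab. Comput. 31 (2022).

\bibitem{BY} P. Bourgade, H.-T. Yau, \emph{The eigenvector moment flow and local quantum unique ergodicity}, Comm. Math. Phys. 350 (2017).

\bibitem{CD} M. Capitaine, C. Donati-Martin, \emph{Non universality of fluctuations of outlier eigenvectors for block diagonal deformations of Wigner matrices}, arXiv:1807.07773.

\bibitem{CEH} G. Cipolloni, L. Erd\H{o}s, J. Henheik, \emph{On a Rosenzweig--Porter-type model}, arXiv:2607.02446.

\bibitem{ESY} L. Erd\H{o}s, B. Schlein, H.-T. Yau, \emph{Wegner estimate and level repulsion for Wigner random matrices}, Int. Math. Res. Not. (2010).

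\bibitem{EK} S. Ethier, T. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.

\bibitem{FGGK} V. Flambaum, A. Gribakina, G. Gribakin, M. Kozlov, \emph{Structure of compound states in the chaotic spectrum of the Ce atom}, Phys. Rev. A 50 (1994).

\bibitem{FCIC} Y. Fyodorov, O. Chubykalo, F. Izrailev, G. Casati, \emph{Wigner random banded matrices with sparse structure: local spectral density of states}, Phys. Rev. Lett. 76 (1996).

\bibitem{HN} B. Hanin, M. Nica, \emph{Products of many large random matrices and gradients in deep neural networks}, Comm. Math. Phys. 376 (2020).

\bibitem{Lat} R. Lata\l a, \emph{Some estimates of norms of random matrices}, Proc. Amer. Math. Soc. 133 (2005).

\bibitem{MY} J. Marcinek, H.-T. Yau, \emph{High dimensional normality of noisy eigenvectors}, arXiv:2005.08425.

\bibitem{NTV} H. Nguyen, T. Tao, V. Vu, \emph{Random matrices: tail bounds for gaps between eigenvalues}, arXiv:1504.00396.

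\bibitem{RV} B. Rifkind, B. Vir\'ag, \emph{Eigenvectors of the 1-dimensional critical random Schr\"odinger operator}, arXiv:1605.00118.

\bibitem{SW} P. von Soosten, S. Warzel, \emph{Non-ergodic delocalization in the Rosenzweig--Porter model}, Lett. Math. Phys. 109 (2019).

\bibitem{Wh} P. Whittle, \emph{Bounds for the moments of linear and quadratic forms in independent variables}, Theory Probab. Appl. 5 (1960).

\bibitem{W1} E. Wigner, \emph{Characteristic vectors of bordered matrices with infinite dimensions}, Ann. of Math. 62 (1955).

\bibitem{W2} E. Wigner, \emph{Characteristic vectors of bordered matrices with infinite dimensions II}, Ann. of Math. 65 (1957).

\end{thebibliography}

\end{document}
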